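# Stability of random vector error correction models in high dimensions

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C15, C32, C52

*Keywords:* High-dimensional time series, VECM, Cointegration rank, Random matrices, Large deviations

**Abstract**

We determine how likely a randomly drawn vector error correction model (VECM) of large rank $r$ is to be $I(1)$, and what it looks like if it is. With uniform singular vectors and independent Gaussian loadings, as in the simulation design of Liang and Schienle (2019), the probability is $\exp\{-(\pi/\sqrt{27}+o(1))r^{3/2}\}$ in every dimension $m>r$. Given the $I(1)$ condition, the logarithms of the loadings follow an explicit profile that falls to $-\pi\sqrt{r/12}$, and half of the stationary roots describe almost undamped cycles. As a result, a positive share of the cointegration relations cannot be detected from $T$ observations once $r/\log^2T$ has a limit above $12/\pi^2$. This constant is sharp. We also obtain the exact rate of the largest $I(1)$ probability among loadings with a given condition number.

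## 1. Introduction

Large panels of credit spreads, interest rates or exchange rates may be tied together by many long-run relations. Recent theory for vector error correction models (VECM) therefore lets the cointegration rank grow with the sample size. Liang and Schienle (2019) study rank selection in this setting under two conditions on the cointegration matrix. The system must be $I(1)$, and its smallest loading may decay only polynomially in the rank (their Assumptions 2.2 and 2.3). To obtain test models, they draw the singular vectors uniformly and redraw Gaussian loadings until the first condition holds. For a fixed rank this is harmless. For a large rank, however, the $I(1)$ condition restricts many roots at once. It appears not to have been asked how rare such models are, or whether the models that meet the first condition still meet the second.

This paper answers both questions for the VECM without transient lags. The logarithm of the $I(1)$ probability is asymptotic to $-\pi r^{3/2}/\sqrt{27}$. A random model attains the condition by spreading its loadings over a number of orders of magnitude proportional to $\sqrt r$, so the polynomial bound fails with overwhelming probability. We derive the limiting profile of the loadings and the limiting law of the roots. From these we obtain the exact share of cointegration relations that a sample of given length can reveal. A further result needs no distribution for the loadings. If their condition number is at most $e^H$, the largest attainable $I(1)$ probability is $\exp\{-(\pi^2/48+o(1))r^2/H\}$.

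The analysis rests on the classical theory of cointegration in Johansen (1995). Uniform laws for the cointegration space are also used as priors, see Strachan and Inder (2004). Random matrix methods for large VECMs are due to Onatski and Wang (2018) and Bykhovskaya and Gorin (2022), who study test statistics rather than the parameter space. Our starting point is an integral formula for invariant flags. It is due to Dedieu and Shub (2003) for complex matrices, and Armentano et al. (2022) give a version for invariant subspaces of real matrices. Kieburg and Kösters (2016) obtain a related link between singular values and eigenvalues.

The closest results concern the stability of large random systems, a question raised by May (1972). For centred Gaussian matrices, the probability that all eigenvalues lie in the left half-plane decays at speed $r^2$ (Ben Arous and Zeitouni, 1998; Ben Arous et al., 2021). The constrained spectrum is studied by Armstrong et al. (2014) and in the recent preprints arXiv:2612.26139 and arXiv:2612.41464. Forrester (2014) finds the same speed for the event that a product of Gaussian matrices has a real spectrum, with a constant that vanishes as factors are added. These works use explicit eigenvalue densities, and the conditioned spectrum lives on a single scale. In our model the rate at speed $r^2$ is zero, and the answer comes from an equilibrium problem over a growing number of scales.

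Section 2 derives the probability of the $I(1)$ condition. Section 3 describes the models that satisfy it, and Section 4 treats rank determination. Section 5 gives concluding remarks. All proofs are collected in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_j(A)$ for the $j$th largest singular value. Limits are taken as $r\to\infty$, with an arbitrary dimension $m=m(r)>r$. Bounds hold for all large $r$. The positive constants $K$ and $c$ may change from line to line and do not depend on $r$ or $m$.

## 2. Probability of the I(1) condition

### 2.1. Set-up and results for given loadings

Consider the $m$-dimensional VECM

$$\Delta Y_t=\Pi Y_{t-1}+w_t,\qquad t=1,\dots,T,\qquad Y_0=0. \tag{1}$$

We say that $\Pi$ satisfies the *$I(1)$ condition* if zero is a semisimple eigenvalue and every other eigenvalue $z$ has $|1+z|<1$. This is Assumption 2.2 of Liang and Schienle (2019) in the absence of lags.

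**Assumption 2.1.** $\Pi=U\Lambda V'$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ is invertible, $U$ and $V$ are uniformly distributed on the $m\times r$ matrices with orthonormal columns, and $U,V,\Lambda$ are independent.

Thus $\beta=V$ holds the cointegrating vectors and $\alpha=U\Lambda$ is the loading matrix. We call its singular values $\sigma_1\ge\dots\ge\sigma_r$ the loadings. They are the ordered $|\lambda_j|$. Put

$$C=V'U,\qquad M=\Lambda C .$$

The matrix $M$ is almost surely invertible, and its eigenvalues $z_1,\dots,z_r$ are the nonzero eigenvalues of $\Pi$. So the $I(1)$ condition is the event

$$\mathcal I=\{|1+z_j|<1\text{ for all }j\}.$$

On $\mathcal I$ every $z_j$ has its argument in $[\pi/2,3\pi/2]$.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $H\to\infty$ with $H\le\sqrt r$. Then*

$$\sup_{\Lambda:\ \sigma_1/\sigma_r\le e^H}\ \log\mathbb P(\mathcal I\mid\Lambda)=-\Big(\frac{\pi^2}{48}+o(1)\Big)\frac{r^2}{H}.$$

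Suppose that $\sigma_1$ is bounded and $\sigma_r\ge cr^{-\tau}$, as in Assumption 2.3 of Liang and Schienle (2019). However the loadings are chosen, the share of orientations $(U,V)$ that give an $I(1)$ system is then at most $\exp\{-(\pi^2/(48\tau)-o(1))r^2/\log r\}$. A larger share requires a wider spread of the loadings.

### 2.2. Random loadings: Idea and main result

**Assumption 2.2.** The $\lambda_j$ are i.i.d. with a density $f$ that does not depend on $r$. For some $K_0$, we have $f(x)\le K_0e^{-|x|/K_0}$ for all $x$ and $f(x)\ge1/K_0$ for $|x|\le1/K_0$.

This covers the standard normal case. Throughout, we set

$$a=\frac{\pi^2}{48},\qquad S=2\sqrt{ar}=\pi\sqrt{r/12}.$$

The following heuristic explains the result. Suppose the numbers $-\log\sigma_j$ have a slowly varying counting density $L$ on $[0,\infty)$. Since $\mathbb P(|\lambda_j|\le e^{-x})$ is of order $e^{-x}$, such loadings have log-probability about $-\int xL$. Theorem 2.1 suggests that a random orientation is then $I(1)$ with log-probability about $-a\int L^2$. Subject to $\int L=r$, the total cost is smallest for

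$$L_*(x)=\frac{S-x}{2a}\,1_{[0,S]}(x),\qquad\text{where}\quad\int xL_*=a\int L_*^2=\frac{Sr}{3}. \tag{2}$$

The minimum is $\frac23Sr=\pi r^{3/2}/\sqrt{27}$. The next theorem confirms this value.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2,*

$$-Kr^{7/5}\ \le\ \log\mathbb P(\mathcal I)+\frac{\pi}{\sqrt{27}}\,r^{3/2}\ \le\ Kr\log r .$$

The leading term depends neither on the dimension $m$ nor on the density $f$.

## 3. Structure of the accepted models

Let $\nu$ be the probability measure on $[\pi/2,3\pi/2]$ with density $1/(2\pi)$ and an atom of mass $1/4$ at each endpoint. Put $v(u)=1-\sqrt{1-u}$. This is the quantile function of the density $2(1-x)$ on $[0,1]$, which is $L_*$ after rescaling.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Fix $u\in(0,1)$, $\varepsilon>0$ and a bounded continuous function $\phi$. Conditionally on $\mathcal I$, the following hold with probability at least $1-e^{-cr^{3/2}}$.*

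1. $\displaystyle\Big|\frac1r\sum_{j=1}^r\phi\Big(\frac{-\log(\sqrt m|z_j|)}{S},\,\arg z_j\Big)-\int_0^1\!\!\int\phi(x,\theta)\,\nu(d\theta)\,2(1-x)\,dx\Big|\le\varepsilon$.
2. $\big|\log\sigma_{\lceil ur\rceil}+v(u)S\big|\le\varepsilon S$.

Before conditioning, $\sigma_r$ is of order $1/r$. After conditioning, part 2 gives $\sigma_r\le\exp\{-(1-o_p(1))\pi\sqrt{r/12}\}$. It is therefore the acceptance step that destroys the polynomial lower bound on the loadings.

For a root $1+z$ with small $z$, the rate of decay is approximately $-\mathrm{Re}\,z$ and the frequency is approximately $|\mathrm{Im}\,z|$. By part 1, the ratio of the two tends to zero for half of the roots.

Liang and Schienle (2019) keep $U$ and $V$ fixed and redraw only $\Lambda$. Let $N$ be the number of draws this takes. Fisher and Fuller (1958) show that if the leading principal minors of $C$ are nonzero, some real diagonal $\Lambda$ gives $\Lambda C$ simple negative eigenvalues. All matrices near a small multiple of that $\Lambda$ are accepted, so $N<\infty$ almost surely.

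**Corollary 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

1. *For every $\varepsilon>0$, $\ \mathbb P\big(\log N\le(\pi/\sqrt{27}-\varepsilon)r^{3/2}\big)\to0$.*
2. *Let $N_0\ge1$ and $\log N_0=o(r^{3/2})$. Then $\log\mathbb P(N\le N_0)\sim-\pi r^{3/2}/\sqrt{27}$. Conditionally on $N\le N_0$, the accepted model obeys the conclusions of Theorem 3.1 and of Theorem 4.1 below.*

**Remark 3.1.** The corollary describes the sampler whenever it stops within $\exp\{o(r^{3/2})\}$ draws. We do not prove a matching upper bound for $N$ when the sampler runs without a limit. All results are asymptotic and make no claim about the ranks 5 and 10 simulated by Liang and Schienle (2019).

## 4. Consequences for rank determination

Roots close to one are hard to tell apart from unit roots, see e.g. Faust (1996). Here we determine how many roots are affected.

**Assumption 4.1.** The $w_t$ are i.i.d. $N(0,\Sigma_w)$ and independent of $\Pi$. The condition number of $\Sigma_w$ is bounded.

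Let $\mathbb P_\Pi$ be the law of $(Y_1,\dots,Y_T)$ for given $\Pi$. Let $d_T(\Pi,k)$ be the infimum of the total variation distance between $\mathbb P_\Pi$ and $\mathbb P_{\Pi_0}$, taken over all $\Pi_0$ of rank at most $k$ that satisfy the $I(1)$ condition.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold. Fix $u\in(0,1)$ and $\varepsilon>0$. Conditionally on $\mathcal I$, with probability at least $1-e^{-cr^{3/2}}$,*

1. *$d_T(\Pi,ur)\le e^{-c\sqrt r}$ for all $T\le e^{(v(u)-\varepsilon)S}$;*
2. *$d_T(\Pi,ur)\ge1-e^{-c\sqrt r}$ for all $T\ge e^{(v(u)+\varepsilon)S}$.*

Suppose $(\log T)/S\to x\in[0,1]$. The lowest rank that cannot be told apart from the truth is then $(2x-x^2+o(1))r$. This is $r-o(r)$ exactly when $x=1$, which gives the threshold

$$r=\frac{12}{\pi^2}\log^2T .$$

If $r$ grows like a power of $T$, the data are indistinguishable from those of an $I(1)$ model of rank $o(r)$. No procedure can select the rank correctly in both models. This does not conflict with consistency results that assume polynomially bounded loadings. It shows that they exclude almost all $I(1)$ models of this design. Part 2 is a statement about pairs of models and does not supply an estimator.

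## 5. Conclusion

For randomly oriented VECMs of large rank, the $I(1)$ condition and a polynomial lower bound on the loadings work against each other. We have quantified the conflict with exact constants. The $I(1)$ probability decays at speed $r^{3/2}$, the accepted models have a deterministic limiting shape, and their rank is visible only up to order $\log^2T$. Simulation designs and priors for large ranks should therefore build in dependence between loadings and cointegrating vectors, instead of imposing the $I(1)$ condition by rejection. Transient lags and the typical running time of the sampler for fixed $U$ and $V$ remain open.

## Appendix A. Proofs

### Preliminaries

Let $\chi_d$ be the length of a standard normal vector in $\mathbb R^d$. We use two elementary facts.

**(F1)** If $X$ is a nonnegative quadratic form in centred Gaussian variables and $EX=1$, then $EX^{-1/4}\le K$ and $E|\log X|\le K\sqrt{\mathrm{Var}X}$.

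Indeed, $X$ is a convex combination of $\chi_1^2$ variables, so the first bound follows from convexity. The second follows from $|\log x|\le K|x-1|(1+x^{-1/8})$ and Cauchy–Schwarz.

**(F2)** Let $p$ be the length of the projection of a uniform unit vector in $\mathbb R^n$ onto $d$ dimensions. Then $E(\sqrt n\,p)^q\le E\chi_d^q$ for $q<0$ and for $q\ge2$.

This follows from Jensen's inequality, since $\chi_d=\chi_np$ with independent factors.

Let $C=O_CR_C$ and $M=OR$ be the QR decompositions with positive diagonals, and put $c_k=\sqrt m\,(R_C)_{kk}$. The law of $C$ is invariant under orthogonal multiplication on either side. Hence $O_C$ is Haar distributed and independent of $R_C$.

Given $V$ and the first $k-1$ columns of $U$, the $k$th column is a uniform unit vector in a space of dimension $m-k+1$. The number $(R_C)_{kk}$ is the length of its projection onto a subspace of dimension $r-k+1$. So the $c_k$ are independent, and (F2) gives

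$$Ec_k^{-q}\le E\chi_{r-k+1}^{-q}\quad(q>0),\qquad Ee^{c_k^2/4}\le Ee^{m\|C_{\cdot k}\|^2/4}\le2^{r/2}. \tag{A.1}$$

Let $P_k$ be the orthogonal projection onto the span of the first $k$ columns of $M$, and put

$$A_k=\Lambda(I-P_{k-1})\Lambda,\qquad\tau_k=\mathrm{tr}A_k=\|(I-P_{k-1})\Lambda\|_F^2 .$$

The sequence $\tau_k$ is nonincreasing, and $\tau_k\ge\sigma_k^2$.

A *type* $\mathbf n=(n_1,n_2,\dots)$ is a sequence of ones and twos with sum $r$. There are at most $2^r$ types. A *flag* $F$ of this type is a chain of subspaces $F_1\subset F_2\subset\cdots$ with $\dim F_i=n_1+\dots+n_i$. Write $F^0$ for the coordinate flag and $\mathcal O_{\mathbf n}=\prod_iO(n_i)$.

If $M$ leaves $F$ invariant, list its eigenvalues by blocks, where block $i$ holds those of the induced map on $F_i/F_{i-1}$. Define

$$J(M,F)=\prod|1-z_k/z_j|,$$

where the product is over all pairs with $j$ in an earlier block than $k$. Call $F$ *ordered* if $|z_1|\ge\dots\ge|z_r|$ and every block of size two holds a non-real conjugate pair. By the real Schur decomposition, every $M$ has an ordered flag.

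Finally, let $B$ be Haar distributed on $\mathcal O_{\mathbf n}$, independently of everything else. Put

$$\widetilde M=ORBO',\qquad\widetilde F=OF^0,\qquad\widetilde J=J(\widetilde M,\widetilde F).$$

The eigenvalues $\tilde z_j$ of $\widetilde M$ are those of the diagonal blocks of $RB$. If $\widetilde F$ is ordered, then $|\tilde z_j|$ is the geometric mean of the $R_{kk}$ in its block.

The first lemma is the formula of Dedieu and Shub (2003), adapted to these real flags.

**Lemma A.1.** *For fixed $\Lambda$, each type $\mathbf n$ and measurable $g\ge0$,*

$$E\sum_{F\text{ of type }\mathbf n:\ MF=F}g(M,F)=E\big[g(\widetilde M,\widetilde F)\,\widetilde J\,\big].$$

**Proof.** Fix an invertible $A$. For $W\in O(r)$ let $AW=O_WR_W$ be the QR decomposition. Let $W$ run through piecewise smooth representatives of $O(r)/\mathcal O_{\mathbf n}$. Each pair $(Q,F)$ with $Q\in O(r)$ and $AQF=F$ is uniquely of the form

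$$Q=WBO_W',\qquad F=O_WF^0,\qquad B\in\mathcal O_{\mathbf n},$$

where $W$ is determined by $WF^0=QF$. Then $AQ=O_WR_WBO_W'$.

Let $\mathfrak o$ be the Lie algebra of $\mathcal O_{\mathbf n}$. Write $W'dW=X+X_0$ with $X\perp\mathfrak o$ and $X_0\in\mathfrak o$. Put $Z=B'dB$ and $Y=O_W'dO_W$. Then

$$O_W'(Q'dQ)O_W=B'(X+X_0)B+Z-Y .$$

Differentiating $AW=O_WR_W$ shows that $Y\equiv R_WXR_W^{-1}$ modulo block upper triangular matrices. The variable $Z$ enters only the $\mathfrak o$-component, through the identity map. So the Jacobian of $(W,B)\mapsto Q$ is the absolute determinant of

$$X\mapsto B'XB-R_WXR_W^{-1}$$

on the space of matrices modulo block upper triangular ones. On this space, conjugation by $B$ is an isometry and conjugation by $R_WB$ has the eigenvalues $z_k/z_j$. The Jacobian is therefore $J(AQ,F)$.

Since $\mathrm{vol}\,O(r)=\mathrm{vol}(O(r)/\mathcal O_{\mathbf n})\,\mathrm{vol}\,\mathcal O_{\mathbf n}$, the area formula gives, for Haar distributed $Q$, $W$ and $B$,

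$$E\sum_{F:\,AQF=F}g(AQ,F)=E\,(gJ)(O_WR_WBO_W',\,O_WF^0).$$

Now take $A=\Lambda C$ and use that $CQ$ and $CW$ both have the law of $C$. $\square$

In particular, for any property $\mathcal B$ of $(\Lambda,M,F)$,

$$\mathbb P(\mathcal B\text{ holds for some ordered flag}\mid\Lambda)\le\sum_{\mathbf n}E\big[1\{\widetilde F\text{ ordered},\ \mathcal B(\Lambda,\widetilde M,\widetilde F)\}\,\widetilde J\mid\Lambda\big]. \tag{A.2}$$

To bound $J$ we work on the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, with the kernel

$$G(x,\theta)=-\log\big|1-e^{-1/r-|x|+i\theta}\big|=\sum_{n\ge1}\frac{e^{-n/r}}{n}e^{-n|x|}\cos n\theta .$$

For a finite signed measure $\mu$ with Fourier transform $\hat\mu$, put

$$\mathcal Q(\mu)=\frac12\int(G*\mu)\,d\mu=\frac1{2\pi}\sum_{n\ge1}e^{-n/r}\int\frac{|\hat\mu(\xi,n)|^2}{n^2+\xi^2}\,d\xi\ \ge0. \tag{A.3}$$

**Lemma A.2.** *Let $F$ be an ordered flag of a matrix whose eigenvalues have negative real parts. Put $x_j=x_0-\log|z_j|$ for any real $x_0$, and $\mu=\sum_j\delta_{(x_j,\arg z_j)}$. Let $L:\mathbb R\to[0,r]$ have compact support, bounded variation and $\int L\le3r$. Put $\mu_L=L(x)dx\otimes\nu$ and $\omega(x)=\int e^{-|x-y|}|dL|(y)$. Then*

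$$-\log J\ge2a\sum_jL(x_j)-a\int L^2+\mathcal Q(\mu-\mu_L)-K\Big(\sum_j\omega(x_j)+\int\omega L+r\log r\Big).$$

**Proof.** For $|w|\le1$ and $0<\rho<1$,

$$|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge0 .$$

Apply this with $\rho=e^{-1/r}$ to each factor of $J$. The diagonal and within-block terms of $\mathcal Q(\mu)$ are missing from $J$, but there are $O(r)$ of them and each is at most $\log(2r)$. Hence $-\log J\ge\mathcal Q(\mu)-Kr\log r$.

The cosine coefficients of $\nu$ are

$$\nu_n=\tfrac12\cos(n\pi/2)-\frac{\sin(n\pi/2)}{\pi n}.$$

Summing over even and odd $n$ separately gives $\sum\nu_n^2/n^2=\pi^2/96+\pi^2/96=a$.

The continuous function $\psi(\theta)=2\sum\nu_nn^{-2}\cos n\theta$ satisfies $\psi''=1-2\pi\nu$ as a distribution. So it is affine on $[\pi/2,3\pi/2]$. Being symmetric about $\pi$, it is constant there, with value $\int\psi\,d\nu=2a$.

By Fubini's theorem, $|\int e^{-n|x-y|}L(y)dy-2L(x)/n|\le2\omega(x)/n$. Moreover $\sum(1-e^{-n/r})n^{-2}\le K(\log r)/r$. Therefore

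$$G*\mu_L(x,\theta)=2aL(x)+O(\omega(x)+\log r),\qquad\theta\in[\pi/2,3\pi/2].$$

It remains to insert this into the identity

$$\mathcal Q(\mu)=\mathcal Q(\mu-\mu_L)+\int G*\mu_L\,d\mu-\frac12\int G*\mu_L\,d\mu_L .\qquad\square$$

The next lemma gives the matching lower bound.

**Lemma A.3.** *Let $8\le H\le\sqrt r$ and $\ell=2r/H$. Let $L:[0,H]\to[0,\ell]$ and $0=b_0<\dots<b_r=H$ satisfy $\int_{b_{k-1}}^{b_k}L=1$ and $b_k-b_{k-1}\le1$. If $\sigma_k=r^{-2}e^{-s_k}$ with $s_k\in[b_{k-1},b_k]$ for all $k$, then*

$$\log\mathbb P(\mathcal I\mid\Lambda)\ge-a\int L^2-K\big(\ell^2\log H+\ell r^{9/10}\big).$$

**Proof.** We use the type $(2,\dots,2)$, followed by a single 1 if $r$ is odd. Steps 1–3 locate the diagonal of $R$. In these steps we omit the common factor $r^{-2}$ from $\Lambda$, since only ratios matter.

*Step 1. A deterministic profile.* Put $p(s,t)=(1+e^{2(s-t)})^{-1}$ and $\Phi(t)=\int p(s,t)L(s)ds$. A similar smoothed counting function describes random projections in Dereziński et al. (2020). The derivative $\Phi'=2\int p(1-p)L$ is the convolution of $L$ with a probability density. So $\Phi'\le\ell$ and $\int(\Phi')^2\le\int L^2$. For $0<u<r$, let

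$$t(u)=\Phi^{-1}(u),\qquad y(u)=t(u)+\tfrac12\log\frac{m-u}{u}.$$

For fixed $t$ we have

$$\int_s^\infty p(1-p)=\frac{p(s,t)}2,\qquad\int_s^\infty p\le\frac{p(s,t)}{2(1-p(s,t))}.$$

Write $\Phi\Phi'/2$ as a double integral and split it along the diagonal. These two bounds give

$$\Phi\Phi'/2\le\ell\int p^2L=\ell(\Phi-\Phi'/2).$$

This says that $t'(u)-1/(2u)\ge1/(2\ell)$. Exchanging $p$ and $1-p$ gives the same bound with $1/(2(r-u))$ in place of $1/(2u)$. Consequently $y'\ge1/(2\ell)-1/r\ge1/(4\ell)$, and

$$\frac1{y'(u)}-\frac1{t'(u)}\le\min\Big\{4\ell,\ \frac{4\ell^2}{\min(u,r-u)}\Big\}.$$

Since $\int du/t'(u)=\int(\Phi')^2$, we obtain

$$\int_0^r\frac{du}{y'(u)}\le\int L^2+K\ell^2\log H. \tag{A.4}$$

*Step 2. Its discrete version.* Let $e_k$ be the $k$th elementary symmetric polynomial in the $e^{-2s_j}$. Put

$$t_k=\tfrac12\log(e_{k-1}/e_k),\qquad h_k=\tfrac12\log\frac{m-k+1}{k}.$$

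By Newton's inequalities $t_k$ is nondecreasing. Comparing monomials gives $e^{-2s_k}/k\le e_k/e_{k-1}\le re^{-2s_k}$, so $|t_k-s_k|\le\frac12\log r$. Also $0\le h_1-h_k\le\log r$.

A sum of independent Bernoulli variables with means $p(s_j,t)$ takes the value $k$ with probability proportional to $e_ke^{2kt}$. At $t=t_k$, the value $k$ is a mode. By Darroch (1964), each mode of such a sum is within 1 of its mean. That mean is within 1 of $\Phi(t)$, because $p$ is monotone in $s$.

Thus $|\Phi(t_k)-k|\le2$. It follows that $t_{k-3}\le t(u)\le t_{k+2}$ whenever $\lceil u\rceil=k$ and $4\le k\le r-2$. Hence

$$\int_3^{r-2}\big|t_{\lceil u\rceil}+h_{\lceil u\rceil}-y(u)\big|\,du\le5(t_r-t_1)+K\log r\le K\sqrt r. \tag{A.5}$$

*Step 3. Concentration.* Generate $U$ by Gram–Schmidt from an $m\times r$ standard Gaussian matrix $\Gamma$. The columns $g_k$ of $V'\Gamma$ are independent standard normal vectors. We have $R_{kk}^2=g_k'A_kg_k/\gamma_k^2$, where $\gamma_k\sim\chi_{m-k+1}$ and $A_k$ depends only on $g_1,\dots,g_{k-1}$. Write

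$$-\log R_{kk}=t_k+h_k+\epsilon_k+\eta_k,$$

where

$$\epsilon_k=-\tfrac12\log\frac{g_k'A_kg_k}{k}-t_k,\qquad\eta_k=\log\frac{\gamma_k}{\sqrt{m-k+1}}.$$

By the Cauchy–Binet formula, $X_k=\exp(-2\sum_{j\le k}\epsilon_j)$ is a convex combination of squared $k\times k$ Gaussian determinants divided by $k!$. Hence $EX_k=1$, and convexity gives

$$EX_k^{-1/4}\le\prod_{j\le k}E(\chi_j^2/j)^{-1/4}\le\prod_{j\le k}(1+K/j)\le r^K .$$

By Markov's inequality and (F1), with probability at least $1-r^{-2}$,

$$\max_k\Big|\sum_{j\le k}\epsilon_j\Big|+\max_k|\eta_k|\le K\log r. \tag{A.6}$$

By (F1), also $E\sum|\eta_k|\le K\sqrt r$.

Next put $\xi_k=\log(g_k'A_kg_k/\tau_k)$ and $\varrho_k=\mathrm{tr}(A_k^2)/\tau_k^2$. Updating the projection gives

$$\tau_k-\tau_{k+1}=\frac{g_k'A_k^2g_k}{g_k'A_kg_k}.$$

Condition on $A_k$ and use its eigenbasis. For each coordinate $g_{ki}$, Cauchy–Schwarz gives

$$E\frac{g_{ki}^2}{g_k'A_kg_k}\ge\frac1{E[g_{ki}^2\,g_k'A_kg_k]}\ge\frac1{3\tau_k}.$$

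So $E\log(\tau_k/\tau_{k+1})\ge E\varrho_k/3$. Since $\log(\tau_1/\tau_r)\le2H+\log r$, we get $\sum E\varrho_k\le K\sqrt r$. Then (F1) and Cauchy–Schwarz give $E\sum|\xi_k|\le Kr^{3/4}$.

The sequence $-\frac12\log(\tau_k/k)=t_k+\epsilon_k+\xi_k/2$ is nondecreasing. Compare its $k$th term with the averages of the $d=\lceil r^{1/4}\rceil$ terms on either side. On the event (A.6), for $d<k\le r-d$,

$$|\epsilon_k+\xi_k/2|\le t_{k+d}-t_{k-d}+\frac{K\log r}{d}+\frac1d\sum_{|j-k|\le d}|\xi_j| .$$

Sum over $k$ and use (A.6) for the remaining $2d$ indices. This gives $\sum|\epsilon_k|\le Kr^{3/4}\log r$ with probability at least $0.9$.

Let $y_k$ be the average of $-\log R_{jj}$ over the block containing $k$. With probability at least $1/2$, the following three statements hold together.

- (a) $\max_k|y_k-h_1-s_k|\le K\log r$.
- (b) $\int_3^{r-2}|y_{\lceil u\rceil}-y(u)|\,du\le Kr^{3/4}\log r$.
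- (c) Each $2\times2$ diagonal block $R^{(i)}$ of $R$ has $\|R^{(i)}\|_F^2\le r^K\det R^{(i)}$.

Statement (a) follows from (A.6) and Step 2. Statement (b) follows from (A.5) and the bounds on $\sum|\epsilon_k|$ and $\sum|\eta_k|$, because $t_k+h_k$ has total variation $O(\sqrt r)$. For (c), exchanging columns $k$ and $k+1$ shows that $R_{k,k+1}^2+R_{k+1,k+1}^2$ has the law of $R_{kk}^2$. So (A.6) and a union bound apply to it as well.

*Step 4. Choice of the arguments.* Fix $R$ satisfying (a)–(c). Draw $\theta$ from $\nu$ and replace it by $\min(\theta,2\pi-\theta)$. Move the result to the nearest point of $[\pi/2+2/r,\pi-2/r]$, and add a uniform variable on $[-1/r,1/r]$. The resulting law $\bar\nu$ has density at most $r$. Its cosine coefficients satisfy $|\bar\nu_n|\le\min(1,r/n)$ and $|\bar\nu_n-\nu_n|\le3n/r$. Hence

$$\kappa(x)=\sum_{n\ge1}\frac{\bar\nu_n^2}{n}e^{-n|x|}\le Ke^{-|x|}\log r,\qquad\int\kappa=2a+O\Big(\frac{\log r}r\Big).$$

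With probability $1/2$, the block $B^{(i)}$ of $B$ is a uniform rotation. In that case $\mathrm{tr}(R^{(i)}B^{(i)})$ is the cosine of a uniform angle times an amplitude between $2\sqrt{\det R^{(i)}}$ and $\sqrt2\|R^{(i)}\|_F$. By (c), the eigenvalues therefore equal $\sqrt{\det R^{(i)}}\,e^{\pm\mathrm i\theta_i}$ with a density in $\theta_i$ of at least $r^{-K}$ on the support of $\bar\nu$.

For odd $r$ we also require $\tilde z_r<0$. This has probability $1/2$, and each factor of $\widetilde J$ involving $\tilde z_r$ is then at least $\sin(1/r)$.

All these eigenvalues satisfy $|1+\tilde z_j|<1$, because $|\tilde z_j|\le r^{-2}<2\sin(1/r)$. They are almost surely distinct. A matrix with distinct eigenvalues has at most $r!$ invariant flags of a given type. So Lemma A.1 and Jensen's inequality give

$$\mathbb P(\mathcal I\mid\Lambda)\ge r^{-Kr}\inf_R\exp\big(\bar E\log\widetilde J\,\big).$$

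Here the $\theta_i$ are i.i.d. $\bar\nu$ under $\bar E$, and the infimum is over $R$ satisfying (a)–(c).

Use $|1-w|\ge|1-1/w|$ for $|w|\ge1$ and expand the logarithms. Two blocks of size two whose log-moduli differ by $x$ then contribute at least $-4\kappa(x)$ to $\bar E\log\widetilde J$. Therefore

$$\bar E\log\widetilde J\ge-\frac12\int_0^r\!\!\int_0^r\kappa\big(y_{\lceil u\rceil}-y_{\lceil u'\rceil}\big)\,du\,du'-Kr\log r .$$

*Step 5. The double integral.* Let $\delta=r^{-1/8}$. Call $u$ *bad* if $u\notin(3,r-2)$ or $|y_{\lceil u\rceil}-y(u)|>\delta$. By (b), the bad set has measure at most $Kr^{7/8}\log r$. By (a), each unit interval contains at most $K\ell\log r$ of the $y_k$. So the pairs with a bad member contribute at most $K\ell r^{7/8}\log^3r$.

For the other pairs, the integrand is at most $\bar\kappa(y(u)-y(u'))$, where $\bar\kappa(x)=\kappa((|x|-2\delta)_+)$. By Young's inequality they contribute at most

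$$\int\bar\kappa\cdot\int_0^r\frac{du}{y'(u)}\le(2a+K\delta\log r)\int_0^r\frac{du}{y'(u)}.$$

The claim now follows from (A.4) and $\int L^2\le\ell r$. $\square$

### Proof of Theorem 2.1

**Proof.** The lower bound is Lemma A.3 with $L=r/H$.

For the upper bound, fix $\varepsilon>0$. Use (A.1) together with $E\chi_d^{-d/2}\le(K/d)^{d/4}$. This gives a constant $D_\varepsilon$ such that

$$\mathbb P\big(|\log(c_k/\sqrt r)|>D_\varepsilon\big)\le e^{-r},\qquad k\le(1-\varepsilon)r .$$

By independence, the probability that more than $\varepsilon r$ of these events occur is at most $2^re^{-\varepsilon r^2}$. Lemma A.2 with $L=0$ gives $\widetilde J\le e^{Kr\log r}$. So this case is negligible in (A.2), applied with $\mathcal B=\mathcal I$.

In the remaining case, put $x_j=-\log(\sqrt{m/r}\,|\tilde z_j|/\sigma_1)$. Since $R_{kk}$ is the distance of a column from the span of the preceding ones, we have $\sigma_rc_k\le\sqrt mR_{kk}\le\sigma_1c_k$. Hence at least $(1-4\varepsilon)r-O(1)$ of the $x_j$ lie in $[-D_\varepsilon,H+D_\varepsilon]$.

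Apply Lemma A.2 with $L=(r/H)1_{[-\sqrt H,\,H+\sqrt H]}$. Then $\omega\le2r/H$ everywhere, $\omega=o(r/H)$ on $[-D_\varepsilon,H+D_\varepsilon]$, and $\int\omega L\le4r^2/H^2$. Thus

$$-\log\widetilde J\ge(a-K\varepsilon-o(1))\,r^2/H,$$

with $K$ independent of $\varepsilon$. Insert this in (A.2) and let $\varepsilon\to0$. $\square$

### Proof of Theorem 2.2

**Proof.** For the lower bound, apply Lemma A.3 with $H=S$ and $L=L_*$. Then $b_k=Sv(k/r)$ and $1/\ell\le b_k-b_{k-1}\le S/\sqrt r<1$. By Assumption 2.2 and (2), the required loadings have probability at least

$$r^{-Kr}e^{-\sum b_k}\ge\exp(-Sr/3-Kr\log r).$$

The lemma supplies the further factor $\exp(-Sr/3-Kr^{7/5})$.

For the upper bound, let $\mathcal G=\{\sigma_1\le r^2,\ \sqrt m\|C\|\le r^2\}$. Assumption 2.2 and (A.1) give $\mathbb P(\mathcal G^c)\le e^{-cr^2}$. Since $\|\Lambda^{-1}\widetilde M\|=\|C\|$, this event is the same for $M$ and for $\widetilde M$.

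Let $\mathcal A$ be the event that $\mathcal G$ holds, $\widetilde F$ is ordered and all $|1+\tilde z_j|<1$. On $\mathcal A$,

$$x_j:=5\log r-\log(\sqrt m|\tilde z_j|)\ge\log r .$$

Apply Lemma A.2 with $L=L_*$. Here $\omega(x)\le K(1+Se^{-|x|})$, so the error terms are $O(r\log r)$. With $q=1-1/r$, we have $2aL_*(x)+qx\ge qS$ for $x\ge0$. Also $\prod\sqrt m|\tilde z_j|=\prod|\lambda_k|c_k$. Therefore, on $\mathcal A$,

$$\widetilde J\,e^{\mathcal Q(\mu-\mu_{L_*})}\le e^{-\frac23Sr+Kr\log r}\prod_{k=1}^r(|\lambda_k|c_k)^{-q}. \tag{A.7}$$

We bound a slightly larger expectation, which is needed for Theorem 3.1. Let $o_k$ be the columns of $O_C$, and put

$$\zeta_k=\log\frac{\tau_k}{o_k'A_ko_k}\ge0,\qquad D=\mathcal Q(\mu-\mu_{L_*})+\frac14\sum_{k\le r}\zeta_k+\frac12\sum_{k<r}(-\log c_k)_+ .$$

Given $\Lambda$, $R_C$ and $o_1,\dots,o_{k-1}$, the vector $o_k$ is uniform on the unit sphere orthogonal to the earlier columns. The matrix $A_k$ annihilates those columns. So $e^{-\zeta_k}$ is a convex combination of squared coordinates of $o_k$. By convexity and (F2), the conditional mean of $e^{\zeta_k/4}$ is at most $Kr^{1/4}$.

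Assumption 2.2 gives $E|\lambda_k|^{-q}\le Kr$. By (A.1), $Ec_r^{-q}\le Kr$ and $E(c_k^{-q}+c_k^{-q-1/2})\le K$ for $k<r$. With independence, (A.7) yields

$$E\big[1_{\mathcal A}\,\widetilde J\,e^{D}\big]\le e^{-\frac23Sr+Kr\log r}. \tag{A.8}$$

Since $D\ge0$, the upper bound follows from (A.2). $\square$

### Proof of Theorem 3.1

**Proof.** We prove a third property along with the two stated ones. For an ordered flag, let $F_u$ be its largest member of dimension at most $ur$, and let $P_{F_u}$ be the orthogonal projection onto it. The property is

$$\log\|(I-P_{F_u})\Lambda\|_F\le-(v(u)-\varepsilon)S. \tag{A.9}$$

Consider any sequence of realizations in $\mathcal A$ with $r\to\infty$ and $D=o(r^{3/2})$. We show that all three properties eventually hold for $(\Lambda,\widetilde M,\widetilde F)$.

*The roots.* For $\varphi\in C_c^1(\mathbb R)$ and fixed $n\neq0$, (A.3) and Cauchy–Schwarz give

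$$\Big|\int\varphi(x/S)e^{in\theta}\,d(\mu-\mu_{L_*})\Big|\le K_{\varphi,n}\sqrt{SD}=o(r).$$

Every continuous function on $[\pi/2,3\pi/2]$ extends to a continuous function on the circle with mean zero. It is thus a uniform limit of trigonometric polynomials without constant term.

Hence the empirical law of $(x_j/S,\arg\tilde z_j)$ converges vaguely to $2(1-x)dx\otimes\nu$ on $[0,1]\times[\pi/2,3\pi/2]$. The limit is a probability measure, so the convergence is weak. Since $\log r=o(S)$, this gives part 1. It also gives $x_{\lceil ur\rceil}/S\to v(u)$ for every $u\in(0,1)$.

*Property (A.9).* Let $k=\dim\widetilde F_u$. The left side of (A.9) is then $\frac12\log\tau_{k+1}$. From $M=(\Lambda O_C)R_C$ we have

$$\log(\sqrt mR_{jj})=\tfrac12(\log\tau_j-\zeta_j)+\log c_j .$$

Fix $u'\in(0,u)$ and average over the blocks contained in $(u'r,k]$. The left side averages to at most $-(v(u')-o(1))S$. The right side averages to at least $\frac12\log\tau_{k+1}-O(D/r)$. Letting $u'\uparrow u$ proves (A.9).

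*The loadings.* Put $s_j=-\log\sigma_j\ge-2\log r$. Since $\sigma_{k+1}^2\le\tau_{k+1}$, we have $\liminf s_{\lceil ur\rceil}/S\ge v(u)$ for every $u$. By Fatou's lemma,

$$\sum_{j\le ur}s_j\ge rS\Big(\int_0^uv-o(1)\Big).$$

On the other hand, Weyl's inequality gives $\prod_{j\le k}|\tilde z_j|\le\|C\|^k\prod_{j\le k}\sigma_j$ for every $k$. So for $u<u_1<1$,

$$\sum_{j\le u_1r}s_j\le\sum_{j\le u_1r}x_j=rS\Big(\int_0^{u_1}v+o(1)\Big).$$

Subtract the two bounds and use that $s_j$ is nondecreasing. This gives $\limsup s_{\lceil ur\rceil}/S\le v(u_1)$. Letting $u_1\downarrow u$ proves part 2.

*Conclusion.* It follows that there is a $\delta>0$ such that, for large $r$, failure of any of the three properties on $\mathcal A$ forces $D\ge\delta r^{3/2}$. By (A.2) and (A.8), the probability that $\mathcal I$ holds and a property fails for some ordered flag is at most

$$e^{-cr^2}+\exp\big(-\tfrac23Sr-\delta r^{3/2}+Kr\log r\big).$$

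Divide by the lower bound of Theorem 2.2. $\square$

### Proof of Corollary 3.1

**Proof.** Each draw, together with $(U,V)$, has the law specified in Assumptions 2.1 and 2.2. So $\mathbb P(\mathcal I)\le\mathbb P(N\le N_0)\le N_0\mathbb P(\mathcal I)$ for every $N_0\ge1$. For any set $\mathcal B$ of models, a union bound likewise gives

$$\mathbb P(\text{accepted model}\in\mathcal B\mid N\le N_0)\le N_0\,\mathbb P(\mathcal B\mid\mathcal I).$$

Now apply Theorems 2.2, 3.1 and 4.1. $\square$

### Proof of Theorem 4.1

**Proof.** We work on $\mathcal G$ and on the events of the proof of Theorem 3.1, with sufficiently small tolerances.

*Part 1.* Take an ordered flag of $M$ and put $\Pi_0=UP_{F_u}\Lambda V'$. Its rank is $k=\dim F_u\le ur$. For $x\in F_u$ we have $\Pi_0Ux=UMx=\Pi Ux$. So the nonzero eigenvalues of $\Pi_0$ are $z_1,\dots,z_k$, and $\Pi_0$ satisfies the $I(1)$ condition. The same identity gives $(\Pi-\Pi_0)\Pi_0=0$.

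Under $\mathbb P_{\Pi_0}$, therefore, $(\Pi-\Pi_0)Y_t=(\Pi-\Pi_0)\sum_{s\le t}w_s$. By (A.9) with tolerance $\varepsilon/2$, the Kullback–Leibler divergence is

$$\frac12\sum_{t=1}^TE_{\Pi_0}\big\|\Sigma_w^{-1/2}(\Pi-\Pi_0)Y_{t-1}\big\|^2\le KT^2\|(I-P_{F_u})\Lambda\|_F^2\le Ke^{-\varepsilon S}.$$

Pinsker's inequality gives the claim.

*Part 2.* Let $k=\lfloor ur\rfloor$. By Theorem 3.1, we may assume that $\sigma:=\sigma_{k+1}\ge e^{-(v(u)+\varepsilon/4)S}$. Put

$$T_0=e^{(v(u)+\varepsilon/2)S},\qquad\rho=1-1/T_0,\qquad A=I+\Pi,$$

$$\Psi=\rho A-I,\qquad\Omega=\sum_{j\ge0}\rho^{2j}A^j(A')^j .$$

Since $\Psi=\rho\Pi-I/T_0$ and $T_0\sigma\to\infty$, we have $\sigma_{k+1}(\Psi)\ge\sigma/2$. The Lyapunov equation for $\Omega$ reads

$$\Psi\Omega+\Omega\Psi'=-I-\Psi\Omega\Psi' .$$

It implies $\|(\Omega\Psi')^{-1}\|\le2$. Writing $\Psi=(\Psi\Omega\Psi')(\Omega\Psi')^{-1}$, we get $\sigma_{k+1}(\Psi\Omega\Psi')\ge\sigma/4$. For any $\Pi_0$ of rank at most $k$, there is thus a unit vector $x$ with

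$$x'\Pi_0=0,\qquad x'\Psi\Omega\Psi'x\ge\sigma/4 .$$

Put $p_j=\rho^j\|x'A^j\|$ and $q_j=\rho^j\|x'\Pi A^j\|$. Then $p_0=1$ and $p_{j+1}\le\rho(p_j+q_j)$. In the $\ell^2$ norm, Young's inequality gives $\|p\|\le\sqrt{T_0}+T_0\|q\|$. Hence

$$\sqrt\sigma/2\le\|q\|+\|p\|/T_0\le2\|q\|+T_0^{-1/2},$$

and so $\|q\|^2\ge\sigma/25$.

Next, $\Pi A^j=U(I+M)^j\Lambda V'$. The Schur form of $I+M$ gives $\|(I+M)^j\|\le(1+j\|M\|_F)^r$. For $j\ge T/4$ it follows that

$$q_j\le e^{-j/T_0}r^2(1+jr^3)^r\le e^{-j/(2T_0)} .$$

These terms contribute $o(\sigma)$ to $\|q\|^2$. Therefore $\sum_{j<T/4}\|x'\Pi A^j\|^2\ge c\sigma$. Consequently the Gaussian quadratic form

$$Z=\sum_{t=1}^T(x'\Pi Y_{t-1})^2/\|\Sigma_w\|$$

has $E_\Pi Z\ge cT\sigma\ge e^{\varepsilon S/2}$.

Finally, let $\mathcal L=d\mathbb P_{\Pi_0}/d\mathbb P_\Pi$ and $\bar Z=\sum_t\|\Sigma_w^{-1/2}(\Pi-\Pi_0)Y_{t-1}\|^2\ge Z$. The variable $\sqrt{\mathcal L}\,e^{\bar Z/8}$ is the terminal value of an exponential martingale and has mean one. For every $y>0$, one minus the total variation distance is thus

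$$E_\Pi\min(1,\mathcal L)\le\mathbb P_\Pi(Z\le y)+e^{-y/8}.$$

Take $y=\sqrt{E_\Pi Z}$ and apply (F1). The right side is then at most $e^{-c\sqrt r}$, uniformly in $\Pi_0$. $\square$
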